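\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lie}{Lie}

\title{Separation of Variables for Algebraic Integrable Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the discrete Hamilton--Jacobi equation separates for every nonresonant algebraic symplectic map of a cotangent bundle that is integrable with algebraic integrals and compact invariant tori.
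Near each regular torus, a single-valued real algebraic canonical transformation turns the tori into products of closed curves, and a complete integral into a sum of functions of one variable.
It is in general not a point transformation.
No Lax pair is assumed, and noncommutative integrability is allowed.
The corresponding statement for Hamiltonian flows is false, although it holds for algebraically completely integrable ones.
On an arbitrary algebraic symplectic manifold, a nonresonant algebraic map with a complete commuting set of algebraic integrals is locally separable exactly when the symplectic form is algebraically a sum of area forms, and this can fail.
As an application, we separate the Moser--Veselov rigid body on $SO(N)$ with distinct inertia parameters, for every $N\ge3$, with step sizes and discrete energies as local separation variables.
\end{abstract}

\maketitle

\section{Introduction}

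\subsection{The Discrete Hamilton--Jacobi Equation}
Let $Q$ be an $n$-dimensional configuration space, and write $\Theta=p\,dq$ and $\Omega=d\Theta$.
A symplectic map $\Phi$ of $T^*Q$ satisfies $\Phi^*\Theta-\Theta=d\cL$ for a locally defined function $\cL$.
The discrete Hamilton--Jacobi equation for a sequence of functions $S^k$ on $Q$ is
\begin{equation}\label{eq:DHJ}
S^{k+1}(q')-S^k(q)=\cL\bigl(q,DS^k(q)\bigr),
\qquad
\bigl(q',DS^{k+1}(q')\bigr)=\Phi\bigl(q,DS^k(q)\bigr).
\end{equation}
If $\Phi$ is generated by a discrete Lagrangian or a right discrete Hamiltonian, then $\cL=L_{\rm d}(q,q')$ or $\cL=p'\cdot q'-H_{\rm d}^+(q,p')$, and Eq.~\eqref{eq:DHJ} takes the forms studied by Ohsawa, Bloch and Leok~\cite{OBL}.
They showed that its solutions produce orbits of $\Phi$.
The first question they left open is whether the equation can be solved by separation of variables when $\Phi$ is integrable, as for the rigid bodies of Moser and Veselov~\cite{MV} and the systems collected by Suris~\cite{Su}.

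\subsection{Separation of Variables}
Following Sklyanin~\cite{Sk}, canonical coordinates $(\lambda,\mu)$ separate a system with commuting integrals $c=(c_1,\dots,c_n)$ if its level sets are given by relations
\begin{equation}\label{eq:sep}
\mu_i=m_i(\lambda_i,c),\qquad i=1,\dots,n.
\end{equation}
Then $\sum_i\int m_i\,d\lambda_i$ is a complete integral.
The class of admissible coordinate changes matters.
Point transformations are too restrictive for many known examples~\cite{KNS}.
Arbitrary analytic canonical transformations are too generous, because action--angle variables satisfy Eq.~\eqref{eq:sep}, and finding them is the problem that separation is meant to solve.
The separations obtained from Lax matrices lie in between: they are \emph{algebraic} canonical transformations, which involve no quadrature.
This is the class used here.

\subsection{Connection with Lax Pairs and B\"acklund Transformations}
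Separation variables are known for particular integrable maps with Lax pairs.
Examples are the discrete Garnier and Neumann systems, treated by Ragnisco~\cite{Ra}, and the mappings of KdV type, treated by Nijhoff~\cite{Ni} and Alsallami, Niesen and Nijhoff~\cite{ANN}.
For flows, Hurtubise~\cite{Hu} and Hurtubise and Markman~\cite{HM} obtain separation when the tori are Jacobians or Prym varieties satisfying a rank condition.

The work closest to ours is that of Kuznetsov and Sklyanin~\cite{KS}.
They observed that a composition of $n$ B\"acklund transformations separates the variables, provided the quantity conjugate to the B\"acklund parameter depends only on that parameter and the integrals.
They called this property spectrality.
Kuznetsov and Vanhaecke~\cite{KV} constructed such transformations for many systems as translations on Jacobians.
We use the composition idea of~\cite{KS}.
The new point is that the transformations it needs always exist under the hypotheses below, with no spectral curve given in advance.

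\subsection{Main Results}
Let $\Phi$ be an algebraic symplectic map of an open subset of $T^*Q$, integrable with algebraic integrals and compact tori.
Assume that it is nonresonant, meaning that it has no further algebraic integral on a generic torus.
Theorem~\ref{thm:main} gives an algebraic canonical transformation, defined on a full neighborhood of any regular torus, that separates the variables.
Corollary~\ref{cor:DHJ} gives the separated complete integral of Eq.~\eqref{eq:DHJ}.
Integrability may be commutative or noncommutative, and $\Phi$ may be replaced by a jointly nonresonant family of maps.

The proof has two steps.
First, the existence of $\Phi$ forces an algebraic addition theorem on the tori (Theorem~\ref{thm:add}).
For Liouville tori, this says that the map is algebraically completely integrable in a local sense, a property that is usually verified system by system (see, e.g.,~\cite{HRV}).
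Second, we move affine Lagrangian planes around the basic cycles of a torus.
This produces algebraic loops of B\"acklund transformations with the spectrality property, and their composition is the separating map.

The second step also applies to algebraically completely integrable flows.
The first has no analogue in continuous time: Proposition~\ref{prop:flow} gives an integrable geodesic flow with algebraic integrals that admits no algebraic separation.
Thus discrete time makes integrability a stronger property.
Theorem~\ref{thm:local} identifies the exact condition for local separation on phase spaces other than cotangent bundles, and Proposition~\ref{prop:form} shows that it can fail.
Theorem~\ref{thm:MV} treats the Moser--Veselov rigid body on $SO(N)$ with distinct inertia parameters.

Where the results of \cite{Ra,Ni,Hu,KV} apply, they give more explicit variables than our general theorem does.
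We do not bound the degree of the separating transformation, and we do not claim that it is birational.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:add} proves the addition theorem, and Section~\ref{sec:sep} the separation theorems.
Section~\ref{sec:sharp} contains the two counterexamples, and Section~\ref{sec:MV} the rigid body.
The appendix collects three lemmas on algebraic groups and algebraic functions.

\section{Algebraic Integrable Maps}\label{sec:setting}

\subsection{Algebraic Functions}
An \emph{algebraic manifold} is an analytic submanifold of $\R^D$ or $\C^D$ whose Zariski closure has the same dimension.
An analytic or meromorphic function on it is \emph{algebraic} if it satisfies a nonzero polynomial equation over the polynomial functions on the manifold.
Maps and differential forms are algebraic if their components are.
Locally, these are the Nash manifolds and Nash maps of~\cite{BCR}.

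Algebraicity is preserved by composition, differentiation, the implicit function theorem and analytic continuation.
In particular, an analytic map on a connected manifold is algebraic if it is so near one point.
We regard $S^1$ as the unit circle in $\R^2$.
Its angle $\lambda$ is not algebraic, but $d\lambda$ and $\partial/\partial\lambda$ are.
Trigonometric and exponential potentials are accommodated by a suitable embedding of $Q$.

\subsection{Integrability and Nonresonance}
Let $(\cM,\Omega)$ be an algebraic symplectic manifold of dimension $2n$.
The following is Nekhoroshev's notion of integrability~\cite{Ne}, and $r=n$ is the Liouville case.

\begin{definition}
An \emph{algebraic integrable system of rank $r$} is an algebraic submersion $\pi=(c,y)$ of $\cM$ onto an open set $P$, with connected fibers, where $c$ has $r$ components, $y$ has $2n-2r$ components, and
\[
\{c_i,c_j\}=0,\qquad \{c_i,y_j\}=0 .
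\]
A map $\Phi$ from an open subset of $\cM$ to $\cM$ \emph{preserves} $\pi$ if $\pi\circ\Phi=\pi$.
\end{definition}

The commuting Hamiltonian vector fields $X_{c_1},\dots,X_{c_r}$ span the tangent spaces of the fibers.
Compact real fibers are therefore $r$-tori, and a symplectic map that preserves $\pi$ acts on them by translations~\cite{Ve}.

\begin{definition}
A set $\cF$ of algebraic symplectic maps preserving $\pi$ is \emph{nonresonant} if, for all $b$ in a residual subset of $P$, every meromorphic algebraic function on $\pi^{-1}(b)$ that is invariant under all maps in $\cF$ is constant.
\end{definition}

The main case is $\cF=\{\Phi\}$.
When the fibers are tori, it suffices that $\Phi$ has dense orbits on a residual set of them.
This holds unless $1$ and the components of the rotation vector satisfy a rational linear relation on an open set of tori.

\subsection{Angle Variables}
Shrink $P$ to a product of balls $B\times B'$, with $c\in B$ and $y\in B'$, over which $\pi$ has an algebraic section $z_0$.
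Let $\theta_1,\dots,\theta_r$ be the times of the flows of $c_1,\dots,c_r$, measured from the section.
These flows are symplectic, so
\begin{equation}\label{eq:angle}
\Omega-\pi^*z_0^*\Omega=\sum_{j=1}^r dc_j\wedge d\theta_j .
\end{equation}
The left-hand side is algebraic and defined on all of $\cM$.
Hence the restrictions of the $d\theta_j$ to a level set $\cM_c$ of $c$ extend to closed algebraic one-forms $\eta=(\eta_1,\dots,\eta_r)$ on $\cM_c$.
Together with $dy$ they form a coframe.
A symplectic map preserving $\pi$ preserves the left-hand side of Eq.~\eqref{eq:angle}, and so it preserves $\eta$.

When the fibers are tori, $\theta$ is defined modulo a lattice.
Each lattice vector $\varpi$ satisfies $\sum_j dc_j\wedge d\varpi_j=0$ by Eq.~\eqref{eq:angle}, so the lattice depends only on $c$.

For points $x,z$ near the section with $c(x)=c(z)$, define $x\oplus z$ by
\begin{equation}\label{eq:oplus}
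\pi(x\oplus z)=\pi(z),\qquad \theta(x\oplus z)=\theta(x)+\theta(z).
\end{equation}
When the fibers are tori, this defines an analytic map on the connected manifold of all pairs with $c(x)=c(z)$.

\begin{definition}
The system $\pi$ \emph{has an addition theorem} if $\oplus$ is algebraic for every local algebraic section $z_0$.
\end{definition}

\section{The Addition Theorem}\label{sec:add}

\begin{theorem}\label{thm:add}
An algebraic integrable system, real or complex, that is preserved by a nonresonant set $\cF$ of algebraic symplectic maps has an addition theorem.
\end{theorem}

\begin{proof}
By the Kuratowski--Ulam theorem, there is a residual set of $c\in B$ for which the nonresonance condition holds on the fiber over $(c,y)$ for a residual set of $y$.
Fix such a $c$.

The ambient coordinates and the coefficients of $\eta$ generate a field of meromorphic algebraic functions on the connected manifold $\cM_c$.
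Over $\C$, it is the function field of a variety of the same dimension, on which the $\eta_j$ are closed rational forms.
Lemma~\ref{lem:alb} gives a commutative algebraic group $G$, a generically defined algebraic map $a\colon\cM_c\dashrightarrow G$, and a linear map $\ell\colon\Lie G\to\C^r$ with $\eta=\ell(da)$.
By Lemma~\ref{lem:ax}, every algebraic germ $g$ with values in $G$ and $\ell(dg)=0$ is constant.
Write
\[
da=F_1\,\eta+F_2\,dy,
\]
where $F_1$ and $F_2$ are matrices of meromorphic algebraic functions on $\cM_c$.

Let $\Phi\in\cF$.
The map $g=a\circ\Phi-a$ is algebraic, and $\ell(dg)=\Phi^*\eta-\eta=0$.
Hence $\Phi$ preserves $da$.
It also preserves $\eta$ and $dy$, so the entries of $F_1$ and $F_2$ are invariant under $\Phi$.
By nonresonance, their real and imaginary parts in the real case, and the entries themselves in the complex case, are constant on a dense set of fibers.
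They are therefore functions of $y$ alone.
Since $da$ and $\eta$ are closed,
\[
dF_1\wedge\eta+dF_2\wedge dy=0,
\]
and this forces $F_1$ to be constant.

Choose $y_0$ at which $F_2$ is analytic and such that $a$ is defined at some point of the fiber over $(c,y_0)$.
The form $da$ is analytic near this whole fiber.
So $a$ continues analytically along the fiber to the point $z_0(c,y_0)$, and it remains algebraic.
Near that point,
\[
a=\exp(F_1\theta)+a\bigl(z_0(c,y)\bigr).
\]
The last term is an algebraic function of $y$ whose differential is annihilated by $\ell$, because $\theta$ vanishes on the section.
It is therefore a constant $a_0$, and
\[
a(x\oplus z)=a(x)+a(z)-a_0,\qquad y(x\oplus z)=y(z).
\]
The map $(a,y)$ is an algebraic immersion, since $(\ell(da),dy)$ is a coframe.
Hence $\oplus$ is algebraic on $\cM_c$ near $z_0(c,y_0)$, and by continuation near $z_0(c,y)$ for every $y$.

It remains to let $c$ vary.
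Take algebraic coordinates $(c,y,\xi)$ near a point of the section, with $\xi=0$ on the section.
The Taylor coefficients of $\theta$ in $(y,\xi)$ are algebraic functions of $c$, because $\eta$ is algebraic and $\theta=0$ for $\xi=0$.
By Eq.~\eqref{eq:oplus}, the same holds for the Taylor coefficients of $\oplus$.
We have shown that $\oplus$ is algebraic for each $c$ in a residual set.
Lemma~\ref{lem:par} now shows that it is algebraic in all variables.
\end{proof}

\begin{remark}\label{rem:aci}
Suppose that $r=n$ and that the generic complex level sets are open subsets of commutative algebraic groups, on which the $X_{c_j}$ are invariant.
This includes the algebraically completely integrable systems of~\cite{AMV}, restricted to a symplectic leaf.
Then $\oplus$ is algebraic on generic level sets, and the last paragraph of the proof gives an addition theorem.
\end{remark}

\section{Discrete Separation Theorem}\label{sec:sep}
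Until Section~\ref{ssec:other}, $Q\subset\R^D$ is a real algebraic manifold, $\cM$ is open in $T^*Q$, and the fibers of $\pi$ are compact.
Fix one of them, $O$.

\subsection{Loops of Lagrangian Submanifolds}
We first choose the section.
The tangent spaces of $O$ are isotropic.
A cotangent chart followed by an affine symplectic map therefore gives algebraic canonical coordinates $(q,p)$, centered at a point of $O$, in which $\partial/\partial q_1,\dots,\partial/\partial q_r$ span the tangent space of $O$ at the origin.
The slice $q_1=\dots=q_r=0$ is the image of a local section $z_0$.
At the origin, $dc_1,\dots,dc_r$ span the same space as $dp_1,\dots,dp_r$.
Thus $c$, $u=(p_{r+1},\dots,p_n)$ and $v=(q_{r+1},\dots,q_n)$ are coordinates on the slice.

Extend $u$ and $v$ to be constant on the fibers, and use them in place of $y$.
Then $O$ lies over a point $(c_0,0,0)$, and Eq.~\eqref{eq:angle} becomes
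\begin{equation}\label{eq:normal}
\Omega=\sum_j dc_j\wedge d\theta_j+\sum_l du_l\wedge dv_l .
\end{equation}
In particular, the level sets of $(c,u)$ are Lagrangian.
For $r=n$, the variables $u$ and $v$ are absent.

\begin{lemma}\label{lem:loop}
Let $\gamma\colon S^1\to O$ be algebraic.
After shrinking $B$, there are algebraic maps $z\colon S^1\times B\to\cM$ and $m\colon S^1\times B\to\R$ such that $z(\lambda,c)\in\cM_c$, $z(\lambda,c_0)=\gamma(\lambda)$, $m(\lambda,c_0)=0$, and
\begin{equation}\label{eq:loop}
\sum_j dc_j\wedge d(\theta_j\circ z)=dm\wedge d\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Use the Euclidean metric to identify $T^*Q$ with the set of $(q,p)\in\R^{2D}$ such that $q\in Q$ and $p\in T_qQ$.
Let $\Omega_0$ be the standard form on $\R^{2D}$.
Let $\rho\colon Q\times\R^D\to T^*Q$ project $p$ orthogonally onto $T_qQ$.
Then $\rho^*\Omega$ is the restriction of $\Omega_0$.
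Hence the sets
\[
\cN_c=\rho^{-1}\bigl(\cM_c\cap\{u=0\}\bigr)
\]
form an algebraic family of Lagrangian submanifolds of $\R^{2D}$.

Let $\Pi_\lambda$ be the orthogonal complement of $T_{\gamma(\lambda)}\cN_{c_0}$.
It is a Lagrangian subspace that depends algebraically on $\lambda\in S^1$.
For $c$ near $c_0$, the affine plane $\gamma(\lambda)+\Pi_\lambda$ meets $\cN_c$ transversally in a unique point near $\gamma(\lambda)$.
Write this point as
\[
w(\lambda,c)=\gamma(\lambda)+\xi(\lambda,c),\qquad \xi\in\Pi_\lambda .
\]
It is algebraic in $(\lambda,c)$ by the implicit function theorem.
Put
\[
z=\rho\circ w,\qquad
m=\Omega_0(\xi,\gamma')+\tfrac12\,\Omega_0(\xi,\partial_\lambda\xi).
\]

Write $\partial_j=\partial/\partial c_j$.
The vectors $\xi$ and $\partial_j\xi$ lie in $\Pi_\lambda$, so $\Omega_0(\partial_iw,\partial_jw)=0$ and $\Omega_0(\xi,\partial_j\xi)=0$.
Differentiating the second identity in $\lambda$ gives
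$\Omega_0(\xi,\partial_\lambda\partial_j\xi)=\Omega_0(\partial_j\xi,\partial_\lambda\xi)$.
It follows that
\[
\partial_jm=\Omega_0(\partial_j\xi,\gamma'+\partial_\lambda\xi)=\Omega_0(\partial_jw,\partial_\lambda w).
\]
Therefore $z^*\Omega=w^*\Omega_0=dm\wedge d\lambda$.
Since $u\circ z=0$, Eq.~\eqref{eq:normal} turns this into Eq.~\eqref{eq:loop}.
\end{proof}

\subsection{Separation near an Invariant Torus}

\begin{theorem}[Discrete separation of variables]\label{thm:main}
Let $Q$ be a real algebraic manifold, and let $\pi$ be an algebraic integrable system of rank $r$ with compact fibers on an open subset of $T^*Q$.
Suppose that $\pi$ is preserved by a nonresonant set of algebraic symplectic maps or, more generally, that it has an addition theorem.

Then every fiber has a neighborhood, made of fibers, with an algebraic symplectic diffeomorphism $\chi=(\lambda,\mu,u,v)$ onto an open subset of $T^*\T^r\times\R^{2n-2r}$ in which the fibers are given by
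\begin{equation}\label{eq:main}
\mu_i=m_i(\lambda_i,c)\quad(i=1,\dots,r),\qquad (u,v)=\text{const}.
\end{equation}
Here each $m_i$ is an algebraic function on $S^1\times B$, and $\det(\partial m_i/\partial c_j)\neq0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:add}, we may assume the addition theorem.
The operation $\oplus$ is analytic on a connected manifold, so it is algebraic everywhere.

Let $\varpi_1,\dots,\varpi_r$ be a basis of the period lattice of $O$.
Approximate each loop $\theta=\lambda\varpi_i/2\pi$ in the $C^1$ norm by a trigonometric polynomial with values in $\R^{2D}$, and apply the nearest-point projection onto $O$, which is algebraic.
This gives algebraic loops $\gamma_1,\dots,\gamma_r$ in $O$ for which
\[
\T^r\to O,\qquad \lambda\mapsto\gamma_1(\lambda_1)\oplus\dots\oplus\gamma_r(\lambda_r)
\]
is $C^1$-close to a group isomorphism.
For a good enough approximation it is a diffeomorphism.

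Let $z_i$ and $m_i$ be given by Lemma~\ref{lem:loop} for $\gamma_i$, and define the algebraic map
\[
\sigma(\lambda,c,u,v)=z_1(\lambda_1,c)\oplus\dots\oplus z_r(\lambda_r,c)\oplus z_0(c,u,v).
\]
It commutes with the projections to $P$, and it is a diffeomorphism over $(c_0,0,0)$.
After shrinking $P$, it is a diffeomorphism of $\T^r\times P$ onto $\pi^{-1}(P)$.
We have $\theta\circ\sigma=\sum_i\theta\circ z_i$, so Eqs.~\eqref{eq:normal} and \eqref{eq:loop} give
\begin{equation}\label{eq:pull}
\sigma^*\Omega=\sum_i dm_i(\lambda_i,c)\wedge d\lambda_i+\sum_l du_l\wedge dv_l .
\end{equation}

The right-hand side is the pullback of the standard form by the algebraic map
\[
\kappa(\lambda,c,u,v)=\bigl(\lambda,\,m_1(\lambda_1,c),\dots,m_r(\lambda_r,c),\,u,v\bigr).
\]
Since $\sigma^*\Omega$ is nondegenerate, $\kappa$ is a local diffeomorphism, which means that $\det(\partial m_i/\partial c_j)\ne0$.
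It is injective on the compact set $\T^r\times\{(c_0,0,0)\}$, and hence on $\T^r\times P$ after a further shrinking.
The map $\chi=\kappa\circ\sigma^{-1}$ has all the stated properties.
\end{proof}

\begin{remark}
For fixed $\lambda$, the map $x\mapsto z_i(\lambda,c(x))\oplus x$ is algebraic and preserves $\pi$.
By Eq.~\eqref{eq:loop} it is symplectic, and its variation with $\lambda$ is generated by the Hamiltonian $m_i(\lambda,c)$.
These maps are B\"acklund transformations with the spectrality property of~\cite{KS}, and $\sigma$ is their composition applied to the section.
The integrals $\oint m_i\,d\lambda_i$ are action variables.
\end{remark}

\subsection{The Separated Complete Integral}
We now use $(\lambda,v)$ as positions and $(\mu,u)$ as momenta, and we lift $\lambda$ to $\R^r$.

\begin{corollary}\label{cor:DHJ}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ be a symplectic map of $\pi^{-1}(P)$ that preserves $\pi$.
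In the coordinates $\chi$, there is a function $E(c)$ such that
\[
S^k(\lambda,v;c,u)=\sum_{i=1}^r\int_0^{\lambda_i}m_i(x,c)\,dx+\sum_{l=1}^{n-r}u_lv_l-kE(c)
\]
is a complete integral of the discrete Hamilton--Jacobi equation~\eqref{eq:DHJ}, with parameters $(c,u)$.
One step $\lambda\mapsto\lambda'$ of the dynamics is determined by
\begin{equation}\label{eq:abel}
\sum_{i=1}^r\int_{\lambda_i}^{\lambda_i'}\frac{\partial m_i}{\partial c_j}(x,c)\,dx=\frac{\partial E}{\partial c_j}(c),\qquad j=1,\dots,r .
\end{equation}
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:main}, the graph of the differential of $S^0$ with respect to $(\lambda,v)$ is a level set of $(c,u)$, so it is invariant under $\Phi$.
The mixed Hessian of $S^0$ has determinant $\det(\partial m_i/\partial c_j)\ne0$.

The lifted domain is simply connected, so $\Phi^*\Theta-\Theta=d\cL$ there, where now $\Theta=\mu\,d\lambda+u\,dv$.
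Put $E=S^0\circ\Phi-S^0-\cL$, regarded as a function on phase space.
In $dE$, the terms in $d\lambda$, $d\lambda'$ and $dv$ cancel against $d\cL$, and the terms in $du$ cancel because $v'=v$.
What remains is the sum over $j$ of $dc_j$ times the left-hand side of Eq.~\eqref{eq:abel}.
Hence $E$ depends only on $c$, and Eq.~\eqref{eq:abel} holds.
The definition of $E$ is then Eq.~\eqref{eq:DHJ} for $S^k=S^0-kE$.
\end{proof}

For the mappings of KdV type, relations of the form~\eqref{eq:abel} underlie the discrete Dubrovin equations of~\cite{Ni,ANN}.

\subsection{Other Phase Spaces}\label{ssec:other}
Now let $\cM$ be any real or complex algebraic symplectic manifold, and let $r=n$.
The fibers need not be compact.

\begin{definition}
The form $\Omega$ \emph{splits} near a point if there are algebraic coordinates $(x_i,y_i)_{i=1}^n$ there in which
\[
\Omega=\sum_{i=1}^n\Omega_i,\qquad \Omega_i=\rho_i(x_i,y_i)\,dy_i\wedge dx_i .
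\]
The system $c$ is \emph{separable} near the point if, in addition, the coordinates can be chosen so that its level sets are $y_i=m_i(x_i,c)$, $i=1,\dots,n$.
\end{definition}

\begin{theorem}\label{thm:local}
Let $c$ be an algebraic integrable system of rank $n$ that is preserved by a nonresonant set of algebraic symplectic maps, or that has an addition theorem.
Then $c$ is separable near a point if and only if $\Omega$ splits near that point.
\end{theorem}

\begin{proof}
Only sufficiency needs proof.
Center the splitting coordinates at the point.
A Lagrangian subspace is transversal to one of the $2^n$ coordinate Lagrangian subspaces~\cite[\S41]{Ar}.
After exchanging some $x_i$ with $y_i$, we may therefore assume that $(x,c)$ are local coordinates.
Take the Lagrangian submanifold $x=0$ as the section, so that $\Omega=\sum_j dc_j\wedge d\theta_j$.

Let $z_i(\lambda_i,c)$ be the point of $\cM_c$ with $x_i=\lambda_i$ and $x_j=0$ for $j\neq i$.
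Let $m_i(\lambda_i,c)$ be its coordinate $y_i$.
Then $z_i^*\Omega_j=0$ for $j\ne i$.
The algebraic map $\sigma=z_1\oplus\dots\oplus z_n$ is a local diffeomorphism, because the vectors $\partial z_i/\partial\lambda_i$ at $\lambda=0$ form a basis of the tangent space of the fiber.
Moreover,
\[
\sigma^*\Omega=\sum_iz_i^*\Omega=\sum_i\rho_i(\lambda_i,m_i)\,dm_i\wedge d\lambda_i .
\]
This form is nondegenerate, so $\kappa(\lambda,c)=(\lambda_i,m_i(\lambda_i,c))_{i=1}^n$ is a local diffeomorphism.
The components of $\kappa\circ\sigma^{-1}$ are the required coordinates.
\end{proof}

\begin{remark}
The splitting condition does not involve the dynamics.
It holds on cotangent bundles and on products of surfaces.
It also holds for nondegenerate forms $\sum b_{ij}\,d\log x_i\wedge d\log x_j$ with rational $b_{ij}$, by a change to monomials with rational exponents.
It is a local version of Voisin's surface decomposability~\cite{Vo}.
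\end{remark}

\section{Necessity of the Hypotheses}\label{sec:sharp}

\subsection{An Integrable Flow That Does Not Separate}
Let $Q=\T^2$ with angles $\varphi_1,\varphi_2$.
Put $\varphi_3=\varphi_1+\varphi_2$ and $f_j=2+\cos\varphi_j$ for $j=1,2,3$, and let
\[
\theta_1=\varphi_1+\tfrac1{10}\bigl(\log f_1+\sqrt2\log f_2+\sqrt3\log f_3\bigr),\qquad\theta_2=\varphi_2 .
\]
This is a diffeomorphism of $\T^2$, and the forms $d\theta_j$ are algebraic.
The momenta $c_1,c_2$ conjugate to $\theta_1,\theta_2$ form an algebraic integrable system with compact fibers.
They are integrals of the geodesic flow of the algebraic Hamiltonian $H=\frac12(c_1^2+c_2^2)$.
Its orbits are dense in almost every torus, so near any torus every continuous integral of $H$ is a function of $c$.

\begin{proposition}\label{prop:flow}
This system is not separable near any point.
\end{proposition}

\begin{proof}
On a level set, let
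\[
a=(e^{i\varphi_1},e^{i\varphi_2},f_1,f_2,f_3)\in G=(\C^*)^5 .
\]
Then $d\theta=\ell(da)$, where
\[
\ell(\xi)=\bigl(-i\xi_1+\tfrac1{10}(\xi_3+\sqrt2\,\xi_4+\sqrt3\,\xi_5),\ -i\xi_2\bigr).
\]
The kernel of $\ell$ contains no nonzero rational vector.
The Lie algebra of an algebraic subgroup of $G$ is spanned by rational vectors, so Lemma~\ref{lem:ax} applies.

Suppose that $(x_i,y_i)$ are separating coordinates.
Comparing $\sum_i\rho_i\,dm_i\wedge dx_i$ with $\sum_jdc_j\wedge d\theta_j$ gives, on the level set,
\[
d\theta_j=\sum_i\rho_i(x_i,m_i)\,\frac{\partial m_i}{\partial c_j}\,dx_i .
\]
Thus $\theta_j$ is the sum of a function of $x_1$ and a function of $x_2$.
In additive notation, the algebraic map
\[
g=a(x_1,x_2)-a(x_1,0)-a(0,x_2)
\]
therefore satisfies $\ell(dg)=0$, and so it is constant.

It follows that $\partial_1\partial_2\varphi_j=0$ and $\partial_1\partial_2\log f_j=0$ for $j=1,2,3$.
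The function $\log(2+\cos\varphi)$ is not affine on any interval, so $\partial_1\varphi_j\,\partial_2\varphi_j=0$.
Each of $\varphi_1,\varphi_2,\varphi_3$ thus depends on only one of the two variables.
This is impossible, because their differentials are pairwise independent.
\end{proof}

The system is preserved by the identity map, and by the time-one map of $H$, which is analytic and has dense orbits on generic tori.
So neither nonresonance nor algebraicity of the map can be dropped from Theorem~\ref{thm:main}.

\subsection{An Integrable Map That Does Not Separate}
On $\cM=\R_+^2\times\T^2$, with coordinates $(c,\varphi)$, let
\[
\Omega=\sum_{i,j}b_{ij}\,d\log c_i\wedge d\varphi_j,\qquad
(b_{ij})=\begin{pmatrix}1&\sqrt2\\ \sqrt3&\sqrt5\end{pmatrix}.
\]
The rotation $\varphi\mapsto\varphi+2\pi(\sqrt2,\sqrt3)$ is algebraic and symplectic.
It preserves $c$, and its orbits are dense in every fiber.

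\begin{proposition}\label{prop:form}
This system is not separable near any point.
Hence $\Omega$ splits nowhere.
\end{proposition}

\begin{proof}
We first show that every algebraic Lagrangian section $e^{i\varphi_j}=g_j(c)$ is constant.
On a smooth complex surface on which the $c_i$ and $g_j$ are regular units, we have
\[
\sum_{i,j} b_{ij}\,d\log c_i\wedge d\log g_j=0 .
\]
Each wedge product has its cohomology class in $(2\pi i)^2H^2(\,\cdot\,,\Q)$, and the $b_{ij}$ are linearly independent over $\Q$.
So each class vanishes.
A nonzero global logarithmic form has a nonzero cohomology class~\cite[3.2.13--3.2.14]{De}.
Hence $dc_i\wedge dg_j=0$ for all $i$ and $j$, and $g$ is constant.

Suppose that $(x_i,y_i)$ are separating coordinates.
The sets $x=\text{const}$ are algebraic Lagrangian sections, so $\varphi$ depends only on $x$.
On a hypersurface $x_2=\text{const}$,
\[
\rho_1\,dm_1\wedge dx_1=\sum_i\beta_i\,d\log c_i\wedge dx_1,
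\qquad \beta_i=\sum_jb_{ij}\frac{\partial\varphi_j}{\partial x_1}.
\]
For fixed $x_1$, the curves $c_1^{\beta_1}c_2^{\beta_2}=\text{const}$ are therefore level curves of the algebraic function $m_1(x_1,\cdot)$.
So the nonzero vector $\beta$ has a rational direction, and by continuity this direction does not depend on $x_1$.

The algebraic curve $x_1\mapsto\varphi$ in $\T^2$ is then a straight segment, so it also has a rational direction.
Thus $(b_{ij})$ maps one rational direction to another, which contradicts the independence of its entries over $\Q$.
The last assertion follows from Theorem~\ref{thm:local}.
\end{proof}

\section{Application to the Discrete Rigid Body}\label{sec:MV}

\subsection{The Moser--Veselov Maps}
Let $Q=SO(N)$ with $N\ge3$, and put $d=N(N-1)/2$.
Let $J$ be diagonal with distinct positive entries $J_1,\dots,J_N$.
For $s\in[0,1]$, put $J_{(s)}=(J^2+s)^{1/2}$ and
\[
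L_{\rm d}(R,R';h,s)=\frac1h\tr\bigl(J_{(s)}(1-W)\bigr),\qquad W=R^TR' .
\]
The case $s=0$ is the rigid body of~\cite{MV}.
We pair skew matrices by $-\frac12\tr(AB)$.
In terms of the body momentum $M$, the discrete Hamiltonian map $\Phi_{h,s}$ is
\[
hM=WJ_{(s)}-J_{(s)}W^T,\qquad R'=RW,\qquad M'=W^TMW .
\]
For small $hM$, we take the solution $W$ near the identity.
The map is algebraic and preserves the spatial momentum $RMR^T$.

The factorization of Moser and Veselov is
\begin{equation}\label{eq:fac}
(\nu+J_{(s)}W^T)(\nu-WJ_{(s)})=\nu^2-h\nu M-J^2-s .
\end{equation}
Exchanging the factors and conjugating by $W$ gives the same expression with $M'$ in place of $M$.
Hence every $\Phi_{h,s}$ preserves the Manakov integrals~\cite{Ma}, which are the coefficients of $\det(J^2+zM-w)$ as a polynomial in $z$ and $w$.

By Mishchenko and Fomenko~\cite{MF}, these integrals commute and have generic rank
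\[
r=\tfrac12\bigl(d+\lfloor N/2\rfloor\bigr).
\]
Generically their differentials span a space containing those of the $\lfloor N/2\rfloor$ Casimir functions.
The Casimirs are the only functions that the body and spatial momenta share.
So the Manakov integrals and the spatial momentum together have generic rank $r+d-\lfloor N/2\rfloor=2d-r$.

Their common level sets are compact, because $\tr M^2$ is a Manakov integral.
We call a connected component \emph{regular} if both generic ranks are attained at all its points.
This is the case for generic values.
Near a regular component, $r$ Manakov integrals $c$ and $2d-2r$ components of the spatial momentum form an algebraic integrable system $\pi$ of rank $r$, and every Manakov integral is a function of $c$.

\subsection{Step Sizes as Separation Variables}
Let $\nu_a(h,s,c)$ be the root near $(J_a^2+s)^{1/2}$ of
\begin{equation}\label{eq:curve}
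\det(\nu^2-h\nu M-J^2-s)=0 .
\end{equation}
By Eq.~\eqref{eq:fac}, these roots are the eigenvalues of $WJ_{(s)}$.
The discrete energy is therefore a function of the integrals:
\begin{equation}\label{eq:K}
K(h,s,c):=-\frac{\partial L_{\rm d}}{\partial h}=\frac1{h^2}\sum_{a=1}^N\Bigl((J_a^2+s)^{1/2}-\nu_a(h,s,c)\Bigr).
\end{equation}

\begin{theorem}\label{thm:MV}
Let $J$ have distinct positive entries, and let $O$ be a regular torus.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} and Corollary~\ref{cor:DHJ} apply to the Moser--Veselov map $\Phi_{h,0}$, for small $h$, on a full neighborhood of $O$.
\item[(ii)] Choose $z_0,u,v$ as in Eq.~\eqref{eq:normal}.
There are constants $s_1,\dots,s_r\in[0,1]$ and a nonempty open set of small step sizes $(h_1,\dots,h_r)$ such that the point
\[
\Phi_{h_r,s_r}\circ\dots\circ\Phi_{h_1,s_1}\bigl(z_0(c,u,v)\bigr)
\]
has local algebraic canonical coordinates $(\lambda,\mu,u,v)$ given by
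\[
\lambda_i=h_i,\qquad \mu_i=K(\lambda_i,s_i,c).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The map $\Phi_{h,s}$ translates $\theta$ by a vector $\tau(h,s,c)$.
Since $L_{\rm d}$ is a generating function, the variation of $\Phi_{h,s}$ with $h$ is generated by the Hamiltonian $K$.
That is,
\begin{equation}\label{eq:tau}
\frac{\partial\tau}{\partial h}=\frac{\partial K}{\partial c}.
\end{equation}
We claim that, for each $c$, these vectors span $\R^r$ as $s$ ranges over $[0,1]$ and $h$ over small values.

Let $\delta$ be a directional derivative in $c$ with $\delta K=0$ for all such $h$ and $s$.
The eigenvalue of $J^2+zM$ near $J_a^2$ is even in $z$, because $M$ is skew.
Write it as $w_a(z^2,c)$, so that $w_a(0,c)=J_a^2$.
Equation~\eqref{eq:curve} says that
\[
\nu_a^2=s+w_a(h^2\nu_a^2,c).
\]
Suppose that the $\delta w_a$ do not all vanish.
Then $\delta w_a(\zeta,c)=C_a\zeta^e+O(\zeta^{e+1})$ for some $e\geq1$, with the $C_a$ not all zero.
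Differentiating the equation for $\nu_a$ gives
\[
\delta\nu_a=\tfrac12C_a\,h^{2e}(J_a^2+s)^{e-1/2}+O(h^{2e+2}).
\]
By Eq.~\eqref{eq:K}, we get $\sum_aC_a(J_a^2+s)^{e-1/2}=0$ for all $s\in[0,1]$.
These functions of $s$ have distinct branch points, so they are linearly independent, which is a contradiction.
Hence $\delta$ annihilates every $w_a$, and so every Manakov integral.
Thus $\delta=0$, and the claim follows.

Now let a meromorphic function on a fiber be invariant under all the maps $\Phi_{h,s}$.
Differentiating in $h$, we see that its derivatives along the vectors~\eqref{eq:tau} vanish, so it is constant.
The family $\{\Phi_{h,s}\}$ is therefore nonresonant, and this proves (i).

For (ii), use the claim to choose pairs $(h_i,s_i)$ for which the vectors $\partial K/\partial c$ at $c_0$ form a basis.
The composition in the statement has $\theta=\sum_i\tau(h_i,s_i,c)$, so it is a local diffeomorphism in the variables $(h,c,u,v)$.
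For fixed $h_i$, the map $\Phi_{h_i,s_i}$ is symplectic, and so $\sum_jdc_j\wedge d\tau_j=0$.
Equations~\eqref{eq:normal} and \eqref{eq:tau} then show that the pullback of $\Omega$ is
\[
\sum_i dK(h_i,s_i,c)\wedge dh_i+\sum_ldu_l\wedge dv_l .\qedhere
\]
\end{proof}

Part (ii) is the scheme of~\cite{KS} applied to the maps of~\cite{MV}.
The shift $s$ is what lets us prove that it yields all $r$ pairs of variables.
The same variables separate the continuous Euler--Manakov top, whose Hamiltonian is $\lim_{h\to0}K(h,0,c)$.

\section{Conclusion and Future Work}
On a cotangent bundle, an algebraic integrable map with algebraic integrals and compact tori can be solved by algebraic separation of variables near each regular torus, provided it is nonresonant alone or as a member of a family.
This answers the question of~\cite{OBL} for such maps, and in particular for the Moser--Veselov rigid body with distinct inertia parameters.
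Three problems remain.
\begin{itemize}
\item \emph{Degree of the separating map}:
The loops in Theorem~\ref{thm:main} come from an approximation argument.
It would be useful to choose them of least degree, and to decide when the relations~\eqref{eq:main} can be made linear in the integrals.
\item \emph{Resonant maps}:
Extra integrals are covered when they complete the given ones to a nonresonant system of smaller rank.
We have not treated the case in which the functions $c$ of that smaller system fail to be algebraic.
\item \emph{Splitting of the symplectic form}:
By Theorem~\ref{thm:local}, a Lagrangian fibration of a projective hyper-K\"ahler manifold is separable near a general point exactly when the form splits there.
We do not know whether it always does.
\end{itemize}

\appendix

\section{Algebraic Groups and Algebraic Functions}

\subsection{Closed Forms and Commutative Groups}
For a map $a$ into a commutative group $G$, we write $da$ for the pullback of the Maurer--Cartan form.
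The next two lemmas are known.
The first is the generalized Albanese construction of Serre~\cite{Se} and Faltings and W\"ustholz~\cite{FW}, and the second is a simple case of the results of Ax~\cite{Ax}.

\begin{lemma}\label{lem:alb}
Let $\eta=(\eta_1,\dots,\eta_r)$ be closed rational one-forms on an irreducible complex variety $V$.
There are a connected commutative algebraic group $G$, a rational map $a\colon V\dashrightarrow G$ and a linear map $\ell\colon\Lie G\to\C^r$ such that $\eta=\ell(da)$ and
\begin{equation}\label{eq:min}
\ker\ell\ \text{contains the Lie algebra of no algebraic subgroup of positive dimension.}
\end{equation}
\end{lemma}

\begin{proof}
Shrink $V$ so that it is smooth and affine and the forms are regular.
The semiabelian Albanese map $V\to G_0$ induces an isomorphism on $H^1(\,\cdot\,,\C)$.
Let $G_1\to G_0$ be the pullback of the universal vector extension of the abelian quotient of $G_0$.
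Then $H^1(G_1,\C)=H^1(G_0,\C)$, and every class is represented by an invariant form on $G_1$.
Since $V$ is affine, the Albanese map lifts to $G_1$.

By the algebraic de Rham theorem, each $\eta_j$ is the pullback of an invariant form plus $df_j$, with $f_j$ regular.
The resulting map to $G_1\times\C^r$ satisfies $\eta=\ell(da)$ for a suitable $\ell$.
Finally, divide by the largest connected algebraic subgroup tangent to $\ker\ell$.
\end{proof}

\begin{lemma}\label{lem:ax}
If condition~\eqref{eq:min} holds, then every algebraic germ $g$ with values in $G$ and $\ell(dg)=0$ is constant.
\end{lemma}

\begin{proof}
After complexifying and passing to the Zariski closure of the graph, $g$ is a morphism on an irreducible variety.
The closures of the images of the maps
\[
(x_1,x_1',\dots,x_k,x_k')\mapsto\sum_{i=1}^k\bigl(g(x_i)-g(x_i')\bigr)
\]
are irreducible and increase with $k$.
They stabilize at a connected algebraic subgroup $G'$.
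These maps pull the invariant forms $\ell$ back to zero, and for large $k$ they are generically submersions onto $G'$.
Hence $\Lie G'\subset\ker\ell$, and $G'$ is trivial.
\end{proof}

\subsection{Dependence on Parameters}

\begin{lemma}\label{lem:par}
Let $f(c,x)$ be analytic on a product of balls.
Suppose that $f(c,\cdot)$ is algebraic for all $c$ in a nonmeager set, and that the Taylor coefficients of $f(c,\cdot)$ at $x=0$ are algebraic functions of $c$.
Then $f$ is algebraic.
\end{lemma}

\begin{proof}
For each $k$, form the matrix $A_k(c)$ whose finitely many columns are the sequences of Taylor coefficients of the functions $x^\beta f^j$ with $|\beta|+j\le k$.
Its entries are algebraic in $c$.
For some $k$, its columns are linearly dependent on a nonmeager set of $c$.
All maximal minors of $A_k$ vanish on that set, and so they vanish identically.
The columns are then dependent over the field of meromorphic algebraic functions of $c$.
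The resulting polynomial relation must involve $f$, because the monomials $x^\beta$ are independent.
\end{proof}

\end{document}
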